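# A Short Proof of Analyticity in Reproducing Kernel Hilbert Spaces of Analytic Radial Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract** Sun and Zhou proved that if a Mercer kernel has the form $\varphi(|x-y|^2)$ with $\varphi$ real analytic, then its reproducing kernel Hilbert space (RKHS) consists of real analytic functions with an explicit convergence radius. We deduce this theorem from the Cauchy–Schwarz inequality and the Hahn–Banach theorem, without taking any derivative. The proof uses only the power series of $\varphi$ at the origin. If that series has radius $r$, we obtain the radius $\sqrt r/2$, which is independent of the dimension and of the domain and is best possible. The covering number bound of Sun and Zhou follows from the same lemma.

**Keywords** Reproducing kernel Hilbert space · Radial Mercer kernel · Real analyticity · Hahn–Banach theorem · Covering number

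**Mathematics Subject Classification** 46E22 · 26E05 · 68T05

## 1 Introduction

A kernel method searches for its output in the RKHS of a Mercer kernel, so its behavior depends on how much regularity that space inherits from the kernel. Analyticity has strong consequences. It gives small covering numbers, as used for instance in [5], and it lets local data determine a function globally [8].

Throughout, $X\subset\mathbb R^n$ is compact and equal to the closure of its nonempty interior $X^o$, and $D=\max_{x,y\in X}|x-y|^2$. A continuous symmetric function $K:X\times X\to\mathbb R$ is a *Mercer kernel* if $(K(x,y))_{x,y\in F}$ is positive semidefinite for every finite $F\subset X$. Its RKHS $\mathcal H_K$ is the Hilbert space of functions on $X$ that contains each $K_x=K(x,\cdot)$ and satisfies $f(x)=\langle f,K_x\rangle_K$ [2]. All we shall need for the main results is the Cauchy–Schwarz inequality for $f\in\mathcal H_K$ and a finite sum $\sum_x\lambda_xK_x$:

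$$\Big|\sum_x\lambda_xf(x)\Big|^2\le\|f\|_K^2\sum_{x,y}\lambda_x\lambda_yK(x,y). \tag{1.1}$$

We use multi-index notation and write $U(t,\rho)$ for the open Euclidean ball with center $t$ and radius $\rho$. The following notion is that of [12].

**Definition 1** A function $f$ on a closed set $T\subset\mathbb R^n$ is *real analytic with convergence radius* $\rho$ if, for each $t\in T$, some power series centered at $t$ converges on $U(t,\rho)$ and has sum $f$ on $U(t,\rho)\cap T$.

Let $K(x,y)=\varphi(|x-y|^2)$ be a Mercer kernel on $X$. The main theorem of Sun and Zhou [12, Theorem 1] says that if $\varphi$ is real analytic on $[0,D]$ with convergence radius $r>0$, then every $f\in\mathcal H_K$ is real analytic on $X$ with convergence radius

$$\widetilde r=\min\Big\{\frac{\sqrt r}{2n},\ \sqrt{r+D}-\sqrt D\Big\}.$$

Our aim is a short proof of this theorem. We use its hypothesis on $\varphi$ only at the point $0$, where it provides a series $\sum_k a_ks^k$, convergent for $|s|<r$, such that

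$$\varphi(s)=\sum_{k=0}^\infty a_ks^k\qquad\text{for } s\in[0,D]\cap[0,r). \tag{1.2}$$

Since $\sqrt r/2\ge\widetilde r$, the following result, proved in Sect. 2, contains theirs.

**Theorem 1** *Let $K(x,y)=\varphi(|x-y|^2)$ be a Mercer kernel on $X$, where $\varphi$ satisfies (1.2). Then every $f\in\mathcal H_K$ is real analytic on $X$ with convergence radius $\sqrt r/2$, and the power series converge absolutely.*

Section 3 shows that $\sqrt r/2$ cannot be increased, for any $n$ and any $X$.

We know of three earlier routes to results of this kind. The proof in [12] starts from the derivative reproducing property [11, 13] and computes the norms $\|D^\alpha K_x\|_K$. It then expands the functions $K_x$ in Taylor series, transfers the expansions to an orthonormal basis, and justifies an interchange of sums. A second route continues the kernel to a complex neighborhood, shows that it remains positive semidefinite there, and applies the theory of holomorphic kernels; see [3, 9, 11] for results of this type. The third route is by Fourier analysis, as in Karvonen [7, Theorem 2.2]. It is brief once the Fourier description of the RKHS and the Paley–Wiener theorem are granted. However, it starts from a kernel on all of $\mathbb R^n$ with an exponentially decaying spectral density, which is not assumed in [12].

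Our proof needs no derivatives in $\mathcal H_K$, no approximation of $f$, no extension of $K$ and no Fourier transform. We insert the power series of $K$ into (1.1), and the resulting inequality says that $f$ is a power series.

The devices involved are classical. Inequality (1.1) is the easy half of the usual membership test for an RKHS [10, Theorem 3.11]. Solving infinitely many linear equations by extending a bounded functional goes back to F. Riesz, Helly and Hahn [6]. Its Hilbert space relatives are Aronszajn's inclusion theorem [2] and Douglas's factorization lemma [4]. The closest computation we know is that of Alpay and Paiva [1, Theorem 4.1]. They show that the rescaled Taylor matrix of an analytic kernel is bounded on $\ell^2$, while taking the analyticity of the functions in the RKHS as known. What we add is the observation that such a coefficient bound proves that analyticity directly, with the optimal radius.

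The same argument recovers the second main result of [12], which concerns the ball $B_R=\{f\in\mathcal H_K:\|f\|_K\le R\}$ with the metric of $C(X)$.

**Definition 2** The *covering number* $\mathcal N(\mathcal F,\eta)$ of a metric space $\mathcal F$ is the least number of open balls of radius $\eta$, centered in $\mathcal F$, that cover $\mathcal F$.

**Theorem 2** *In the setting of Theorem 1, let $C_0>0$ satisfy $|a_k|\le C_0(2/r)^k$ for all $k$. Then for $0<\eta<R/2$,*

$$\log\mathcal N(B_R,\eta)\le\mathcal N\Big(X,\frac{\sqrt r}{4\sqrt n}\Big)\Big(4\log\frac R\eta+2+4\log\big(16\sqrt{C_0}+1\big)\Big)^{n+1}. \tag{1.3}$$

Theorem 2 of [12] is this bound with first factor $\mathcal N(X,\widetilde r/2)$. It follows from (1.3) because $\widetilde r/2\le\sqrt r/(4\sqrt n)$. We prove (1.3) in Sect. 4.

## 2 Power Series of Functions in the RKHS

For $t\in X$ and $p\in(0,\infty)^n$, consider the box and the scaled monomials

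$$Q(t,p)=\{x\in\mathbb R^n:|x_i-t_i|<p_i\text{ for all }i\},\qquad e_\alpha(x)=\frac{(x-t)^\alpha}{p^\alpha}\quad(\alpha\in\mathbb Z_+^n).$$

If $x\in Q(t,p)$, then $e(x)=(e_\alpha(x))_\alpha$ lies in the space $c_0$ of real families tending to zero. This space carries the supremum norm, and its dual is $\ell^1$.

**Lemma 1** *In the setting of Theorem 1, let $t\in X$ and $|p|<\sqrt r/2$, so that $M=\sum_k|a_k|(4|p|^2)^k$ is finite. For each $f\in\mathcal H_K$ there are real numbers $b_\alpha$ with*

$$\sum_\alpha|b_\alpha|\le\sqrt M\,\|f\|_K\qquad\text{and}\qquad f(x)=\sum_\alpha b_\alpha e_\alpha(x)\quad\text{for all }x\in X\cap Q(t,p). \tag{2.1}$$

*Proof* Let $x,y\in X\cap Q(t,p)$, and write $x_i=t_i+p_i\xi_i$ and $y_i=t_i+p_i\zeta_i$. Then

$$|x-y|^2=\sum_{i=1}^np_i^2\big(\xi_i^2-2\xi_i\zeta_i+\zeta_i^2\big)<4|p|^2<r.$$

The absolute values of the coefficients of this polynomial in $(\xi,\zeta)$ add up to $4|p|^2$, so those of its $k$th power add up to at most $(4|p|^2)^k$. Substituting it into (1.2) and multiplying out gives constants $c_{\alpha\beta}$, independent of $x$ and $y$, with

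$$K(x,y)=\sum_{\alpha,\beta}c_{\alpha\beta}\,e_\alpha(x)e_\beta(y),\qquad\sum_{\alpha,\beta}|c_{\alpha\beta}|\le M. \tag{2.2}$$

Now let $u=\sum_x\lambda_xe(x)\in c_0$, the sum being over finitely many points of $X\cap Q(t,p)$. By (1.1) and (2.2),

$$\Big|\sum_x\lambda_xf(x)\Big|^2\le\|f\|_K^2\sum_{\alpha,\beta}c_{\alpha\beta}u_\alpha u_\beta\le M\|f\|_K^2\,\|u\|_\infty^2. \tag{2.3}$$

In particular, the left side vanishes when $u=0$. Hence $u\mapsto\sum_x\lambda_xf(x)$ is a well-defined linear functional on the span of the vectors $e(x)$, of norm at most $\sqrt M\|f\|_K$. By the Hahn–Banach theorem it extends to $c_0$ with the same norm. It therefore has the form $u\mapsto\sum_\alpha b_\alpha u_\alpha$ with $\sum_\alpha|b_\alpha|\le\sqrt M\|f\|_K$. Taking $u=e(x)$ gives (2.1). □

*Proof of Theorem 1* Fix $f\in\mathcal H_K$ and $t\in X$. For each $p$ with $|p|<\sqrt r/2$, Lemma 1 gives a power series in $x-t$ that converges absolutely on $Q(t,p)$ and equals $f$ on $X\cap Q(t,p)$.

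Two of these boxes intersect in a box centered at $t$, which meets $X^o$ because $t\in\overline{X^o}$. The two series thus agree on a nonempty open subset of that box, so by the identity theorem they have the same coefficients. Hence one series serves for all $p$. Every $x\in U(t,\sqrt r/2)$ lies in one of the boxes: take $p_i=|x_i-t_i|+\varepsilon$ with $\varepsilon>0$ small. □

**Remark 1** For $n\ge2$, the original radius $\widetilde r$ does not need this last step. The single box with $p_i=\sqrt r/(2n)$ is allowed in Lemma 1 and contains $U(t,\widetilde r)$.

**Remark 2** For Theorem 1, the Hahn–Banach theorem can be replaced by the Riesz representation theorem. Indeed, $e(x)\in\ell^2$ and $\|u\|_\infty\le\|u\|_2$, so (2.3) yields a family $(b_\alpha)\in\ell^2$ representing the functional. The series $\sum_\alpha b_\alpha e_\alpha(x)$ still converges absolutely on the box.

**Remark 3** The proof of Lemma 1 uses no property of the set $X$, and it uses the radial form of $K$ only to obtain (2.2). So (2.1) holds for every positive semidefinite kernel, on any subset of $\mathbb R^n$, that has an expansion (2.2). A kernel that is real analytic near $(t,t)$ has such an expansion for small $p$.

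## 3 Sharpness of the Convergence Radius

The factor $1/2$ is familiar from Fourier analysis on the line, and the standard computation there shows that it is optimal in every dimension.

**Example 1** Let $c>0$, $r=c^2$ and $\varphi(s)=(c^2+s)^{-1}$, which is real analytic on $[0,D]$ with convergence radius $r$. Then $K(x,y)=\varphi(|x-y|^2)$ is a Mercer kernel on $X$. For every $\rho>\sqrt r/2$, some $f\in\mathcal H_K$ is not real analytic with convergence radius $\rho$.

*Proof* The kernel $K(x,y)=\int_0^\infty e^{-c^2\tau}e^{-\tau|x-y|^2}\,d\tau$ is a mixture of Gaussian kernels, hence a Mercer kernel. Choose $\gamma\in(c/2,\rho)$ and set

$$g(s)=\frac{\gamma}{\gamma^2+s^2}=\int_0^\infty e^{-\gamma\omega}\cos(\omega s)\,d\omega.$$

Let $t\in X^o$, let $v=(1,0,\dots,0)$, and take $\delta>0$ with $t+sv\in X$ for $|s|<\delta$. Given finitely many $s_j\in(-\delta,\delta)$ and $\lambda_j\in\mathbb R$, put $h(\omega)=\sum_j\lambda_je^{\mathrm i\omega s_j}$. By the Cauchy–Schwarz inequality,

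$$\Big|\sum_j\lambda_jg(s_j)\Big|^2\le\int_0^\infty e^{-(2\gamma-c)\omega}\,d\omega\int_0^\infty e^{-c\omega}|h(\omega)|^2\,d\omega=\frac{c}{2\gamma-c}\Big\|\sum_j\lambda_jK_{t+s_jv}\Big\|_K^2.$$

The Riesz representation theorem now gives $f\in\mathcal H_K$ with $f(t+sv)=g(s)$ for $|s|<\delta$. On the line $t+\mathbb Rv$, the power series of $f$ at $t$ reduces to that of $g$ at $0$, which diverges for $\gamma<|s|<\rho$. □

## 4 Covering Numbers of Balls of the RKHS

As in [12], we cover $X$ by small balls, truncate the power series on each, and discretize the remaining coefficients. The $\ell^1$ bound in (2.1) controls both errors.

*Proof of Theorem 2* Take $p_i=\sqrt r/(3\sqrt n)$ for all $i$. Then $4|p|^2=4r/9$, so $M\le C_0\sum_k(8/9)^k=9C_0$. Put

$$A=3R\sqrt{C_0},\qquad L=\log\frac R\eta+\log\big(16\sqrt{C_0}+1\big),\qquad N=\lceil4L\rceil.$$

Then $L>0$ and $A\le\frac3{16}\eta e^L$. Let $\rho=\sqrt r/(4\sqrt n)$, and cover $X$ by $m=\mathcal N(X,\rho)$ balls $U(t,\rho)$ with $t\in X$. For each of these centers and each $f\in B_R$, fix an expansion (2.1). Its coefficients satisfy $\sum_\alpha|b_\alpha|\le A$.

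The ball $U(t,\rho)$ lies in $Q(t,p)$, and $|e_\alpha|\le(3/4)^{|\alpha|}$ on it. Since $(3/4)^4<e^{-1}$, the terms with $|\alpha|\ge N$ contribute there at most

$$A(3/4)^N\le Ae^{-L}\le\frac{3\eta}{16}. \tag{4.1}$$

The vector $(b_\alpha)_{|\alpha|<N}$ lies in the $\ell^1$ ball of radius $A$ in dimension $d\le N^n$. Take a maximal $\eta/4$-separated subset of this ball. The open balls of radius $\eta/8$ around its points are disjoint and lie in a ball of radius $A+\eta/8$. Comparing volumes, the subset has at most

$$(1+8A/\eta)^d\le\big(1+\tfrac32e^L\big)^d\le e^{(L+1)d}$$

points. By maximality, every coefficient vector is within $\eta/4$ of one of them.

Label each $f\in B_R$ by one such point for each of the $m$ centers. By (4.1), two functions with the same label differ on $X$ by at most $\eta/2+2\cdot3\eta/16=7\eta/8$. One function from each label that occurs therefore gives the centers of a cover of $B_R$ by open balls of radius $\eta$. Thus

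$$\log\mathcal N(B_R,\eta)\le mN^n(L+1)\le m(4L+2)^{n+1},$$

which is (1.3). □
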